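\documentclass[11pt,a4paper]{amsart}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{remark}
\newtheorem*{discussion}{Discussion}
\numberwithin{equation}{section}

\newcommand*{\EE}{\mathbb E}
\newcommand*{\PP}{\mathbb P}
\newcommand*{\RR}{\mathbb R}
\newcommand*{\NN}{\mathbb N}
\newcommand*{\cC}{\mathcal C}
\newcommand*{\cN}{\mathcal N}
\newcommand*{\cP}{\mathcal P}
\newcommand*{\cU}{\mathcal U}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\cum}{cum}

\begin{document}
\title{Weak approximation schemes of high order with few stages}
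\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how the work in one step of a weak approximation scheme depends on the number $m$ of Brownian motions. The schemes use probability weights and must work for all Stratonovich equations with bounded smooth coefficients. Each call of a single vector field, including the Stratonovich drift, counts as one stage. We prove, without explicit constants, that there are schemes of weak order four with $O(m)$ stages and of any fixed weak order with $O(m^{5/4})$ stages. For splitting schemes whose drift runs forward in time, four is the highest order attainable with $O(m)$ stages, and no exponent below $5/4$ works for all orders. Explicit Runge--Kutta schemes of order at least twelve need at least a constant times $m^{19/18}$ stages. The new schemes yield control variates with $m$ coefficient functions whose bias and residual variance, for smooth payoffs and exact coefficients, are of any prescribed order in the step size.
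\end{abstract}

\maketitle

\section*{Introduction}

Fix $T>0$ and let $(X_t)_{t\in[0,T]}$ solve the Stratonovich equation
\begin{align}\label{sde}
dX_t=V_0(X_t)\,dt+\sum_{i=1}^mV_i(X_t)\circ dW^i_t,\quad X_0=x_0\in\RR^d,
\end{align}
where $W$ is an $m$-dimensional Brownian motion and the vector fields belong to $C_b^\infty$, that is, they are bounded together with all their derivatives. The It\^o drift is $\mu=V_0+\frac12\sum_i(DV_i)V_i$. To compute $\EE f(X_T)$ by simulation, one replaces $X$ by a Markov chain with step size $\Delta$ and may subtract a control variate. Bias and variance should be of high order in $\Delta$, while the work per step should grow slowly with~$m$.

Belomestny, H\"afner and Urusov~\cite{BHU} studied this conflict for control variates. They showed that, among exponentially many terms per step, $m$ terms suffice for a residual variance $O(\Delta)$ in the weak Euler scheme, and $m(m+1)$ terms suffice for $O(\Delta^2)$ in the second order weak Taylor scheme. A count of iterated integrals suggests that order $p$ would require about $m^p$ terms, both in the control variate and in the scheme itself. This leads to our question: how much work, as a function of $m$, does weak order $p$ require?

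For order two, $O(m)$ calls of the vector fields suffice. This is achieved by the splitting scheme of Ninomiya and Victoir~\cite{NV} and by the Runge--Kutta schemes of R\"o{\ss}ler~\cite{Ro}; see~\cite{BLDK} for recent optimised versions. Cubature on Wiener space~\cite{Kus,LV} gives schemes of every order, but its general existence theorem does not provide a stage count with an exponent independent of the order. The third order constructions in~\cite{Shi,FHLL} use iterated Lie brackets, the formulae in~\cite{KCF} are computed for given $m$, and the high order splittings in~\cite{FRS} assume a commutativity condition. Products of the semigroups generated by $V_0$ and $\frac12V_i^2$ with positive times cannot exceed order two~\cite{Sheng,Suzuki}. Extrapolation~\cite{TT,OTV} and random grids~\cite{AB} reduce the bias to any order by forming signed combinations, which are not transition laws of a Markov chain. We are not aware of a published scheme with probability weights that has order three for general vector fields and uses $O(m)$ calls.

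We call each evaluation of one of $V_0,\ldots,V_m$, or of its flow, a \emph{stage}, and prove the following.
\begin{itemize}
\item There are schemes of order four with $O(m)$ stages, and of any fixed order with $O(m^{5/4})$ stages. They can be taken to be splitting schemes with forward drift, or explicit derivative-free Runge--Kutta schemes (Theorem~\ref{th:upper}).
\item A splitting scheme with forward drift needs $\gtrsim m\log m$ stages for order five, and $\gtrsim m^{5/4-1/(16k+4)}$ stages for order $4k+2$, $k\ge1$ (Theorem~\ref{th:lower}). In this class neither the order four nor the uniform exponent $5/4$ can be improved.
\item An explicit Runge--Kutta scheme of order at least twelve needs $\gtrsim m^{19/18}$ stages, whatever the signs of its coefficients (Theorem~\ref{th:rk}).
\end{itemize}
By a classical device, the schemes give control variates with $m$ coefficient functions and, for smooth $f$ and exact coefficients, residual variance $O(\Delta^p)$ (Corollary~\ref{cor:cv}).

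The upper bounds are existence results. Their constants are not explicit, and we report no simulations. They also treat $V_0$ as a given vector field, which is called about as often as all the other fields together. If $V_0$ has to be assembled from $\mu$ and the $m$ It\^o corrections at each call, that work is additional.

Section~\ref{sec:order} defines the schemes and recalls the order conditions. The construction is described in Section~\ref{sec:upper}, and the lower bounds are stated in Section~\ref{sec:lower}. Section~\ref{sec:cv} treats control variates. The proofs are given in Section~\ref{sec:proofs}.

\section{Order conditions for weak approximation schemes}\label{sec:order}

\subsection{Two classes of schemes}
For $J\in\NN$ and $\Delta=T/J$ we consider chains
\begin{align*}
X_{\Delta,0}=x_0,\qquad X_{\Delta,j\Delta}=\Phi_\Delta(X_{\Delta,(j-1)\Delta},\xi_j),\quad j=1,\ldots,J.
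\end{align*}
The $\xi_j$ are independent copies of a random element $\xi$ with finitely many values. Its law may depend on $m$, but not on $\Delta$, $d$ or the vector fields. Put $V_0^\Delta=\Delta V_0$ and $V_i^\Delta=\sqrt\Delta\,V_i$ for $i\ge1$.
\begin{itemize}
\item[(S)] \emph{Splitting schemes with forward drift.} A \emph{schedule} with $N$ stages is a sequence $\omega=((i_1,y_1),\ldots,(i_N,y_N))$ with $i_k\in\{0,\ldots,m\}$ and $y_k\in\RR$, such that the $y_k$ with $i_k=0$ are nonnegative and sum to one. Here $\xi$ is a random schedule and, with $\exp$ denoting the time-one flow,
\[
\Phi_\Delta(\cdot,\omega)=\exp(y_NV^\Delta_{i_N})\circ\cdots\circ\exp(y_1V^\Delta_{i_1}).
\]
\item[(R)] \emph{Explicit Runge--Kutta schemes.} Here $\xi$ determines a number $N$ of stages, real numbers $\alpha_{kl},\beta_k$, and fields $F_1,\ldots,F_N$ chosen from $\Delta\mu,V_0^\Delta,\ldots,V_m^\Delta$. Then
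\[
z_k=F_k\Bigl(x+\sum_{l<k}\alpha_{kl}z_l\Bigr),\qquad
\Phi_\Delta(x,\xi)=x+\sum_{k=1}^N\beta_kz_k.
\]
\end{itemize}
Let $X^{t,x}$ be the solution of~\eqref{sde} with value $x$ at time $t$. A scheme has \emph{order} $p\in\NN$ if, for every $d$, all $V_0,\ldots,V_m,f\in C_b^\infty$ and all $x\in\RR^d$,
\begin{align}\label{local}
\EE f(\Phi_\Delta(x,\xi))-\EE f(X^{0,x}_\Delta)=O(\Delta^{p+1}),\quad\Delta\to0.
\end{align}
We write $\cC^{S}_p(m)$ and $\cC^{R}_p(m)$ for the infimum of $\EE N$ over schemes of order $p$ in the two classes. Constants hidden in $\lesssim$ never depend on $m$. Those in error terms such as $O(\Delta^p)$ may depend on $m$ and on the data.

\subsection{Signatures}
For a word $w=w_1\ldots w_k$ in the letters $0,\ldots,m$, the \emph{degree} $\|w\|$ is $k$ plus the number of zeros in $w$. Let $e_0,\ldots,e_m$ be noncommuting symbols and $e_w=e_{w_1}\cdots e_{w_k}$. The signature of a schedule is defined by
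\[
e^{y_1e_{i_1}}\cdots e^{y_Ne_{i_N}}=\sum_wS^w(\omega)\,e_w.
\]
We denote by $S^w(W)$ the iterated Stratonovich integral over $[0,1]$, with $W^0_t=t$. It is known (see~\cite{LV}) that
\begin{align}\label{fawcett}
\sum_w\EE S^w(W)\,e_w=\exp\Bigl(e_0+\frac12\sum_{i=1}^me_i^2\Bigr).
\end{align}
Let $\cP_n$ be the span of the $S^w$ with $\|w\|\le n$. Its elements can be evaluated both at schedules and at $W$, and the shuffle identity gives $\cP_n\cP_{n'}\subset\cP_{n+n'}$.

The \emph{test system} has as its state space the algebra spanned by the $e_w$, truncated above some degree, and the fields $V_i(x)=xe_i$. One step of a scheme from $x=1$ gives $\sum_w\Delta^{\|w\|/2}c_we_w$, where $c_w$ depends only on $\xi$. In class~(S) we have $c_w=S^w(\xi)$. We assign the degree $\|w\|$ to the variable~$c_w$.

\begin{proposition}\label{prop:order}
(i) A scheme of order $p$ satisfies $\EE f(X_{\Delta,T})-\EE f(X_T)=O(\Delta^p)$ for every smooth $f$ whose derivatives have polynomial growth.

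(ii) For a scheme of order $p$, the families $(c_w)$ and $(S^w(W))$ have the same joint moments up to degree $2p+1$.

(iii) A scheme in class~(S) has order $p$ if and only if
\begin{align}\label{match}
\EE P(\xi)=\EE P(W)\quad\text{for all }P\in\cP_{2p+1}.
\end{align}

(iv) For $p\ge2$ we have $m/3\le\cC^R_p(m)\lesssim\cC^S_p(m)$.
\end{proposition}

\section{Schemes with few stages}\label{sec:upper}

\subsection{The main result}
A signed permutation $g$ of $\{1,\ldots,m\}$ acts on a schedule by relabelling the nonzero indices and changing the signs of the corresponding durations. We call $P\in\cP_n$ \emph{invariant} if it is unchanged by all signed permutations of the coordinates.

\begin{theorem}\label{th:upper}
For every $p\in\NN$ there are constants $C_p,D_p$ with the following property. For every $m\in\NN$ there is a random schedule $\omega$ with at most $D_p$ values such that $\xi=g\omega$, with $g$ an independent uniform signed permutation, defines a scheme of order $p$. Its number of stages is at most
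\[
C_p\,m\quad\text{if }p\le4,\qquad C_p\,m^{5/4}\quad\text{if }p\ge5.
\]
The same bounds hold, with larger constants, for explicit Runge--Kutta schemes that evaluate only $V_0,\ldots,V_m$.
\end{theorem}

Thus a step consists in picking one of boundedly many stored schedules, shuffling the indices, tossing $m$ coins and running the schedule. The stored list does not depend on the equation.

\subsection{Schedules generated by jump processes}
A real process $(Y_t)_{t\in[0,1]}$ is called \emph{admissible} if
\begin{itemize}
\item[(Y1)] $Y_t=\sum_{j=1}^Qy_j1_{\{U_j\le t\}}$, where $Q$ is deterministic, the times $0<U_1<\ldots<U_Q<1$ have atomless laws, and the $y_j$ have moments of all orders;
\item[(Y2)] $Y$ and $-Y$ have the same law, and $\EE Y_sY_t=s\wedge t$.
\end{itemize}
Take independent copies $Y^1,\ldots,Y^m$ and list their jumps in chronological order. A jump of $Y^i$ of size $y$ becomes the stage $(i,y)$, and each gap of length $s$ in $[0,1]$ becomes the stage $(0,s)$. This defines a random schedule $\omega_Y$ with $2Qm+1$ stages. (Random orderings are also used for product formulas in~\cite{COS}.)

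The cumulant measures $\kappa_k$ of $Y$ are the finite symmetric signed measures on $(0,1]^k$ defined by
\begin{align}\label{momcum}
\EE(dY)^{\otimes k}=\sum_\pi\bigotimes_{B\in\pi}\kappa_{|B|},
\end{align}
where $\pi$ runs over the partitions of $\{1,\ldots,k\}$. The odd ones vanish, and $\kappa_2$ is Lebesgue measure on the diagonal.

A \emph{diagram} is a partition $\pi$ of $\{1,\ldots,k\}$ into singletons and blocks of even size. Its degree $\|\pi\|$ is $k$ plus the number of singletons. A block is \emph{large} if it has at least four elements, and $b(\pi)$ is the number of large blocks. A nonempty diagram is \emph{pure} if all its blocks have exactly four elements. Let $\kappa_\pi$ be the product of $\kappa_{|B|}$ over the even blocks and of Lebesgue measure over the singletons, and put
\begin{align*}
\gamma_Y(\pi)=\int\chi\,d\kappa_\pi,\qquad
\chi(t_1,\ldots,t_k)=\frac{1_{\{t_1\le\ldots\le t_k\}}}{k_1!\,k_2!\cdots},
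\end{align*}
where $k_1,k_2,\ldots$ are the multiplicities of the distinct values among the $t_j$. A diagram \emph{fits} a word $w$ if its singletons are the positions of the zeros and $w$ is constant on each block.

\begin{proposition}\label{prop:diagram}
For admissible $Y$ we have $\EE S^w(\omega_Y)=\sum_{\pi\text{ fits }w}\gamma_Y(\pi)$. The diagrams without large blocks contribute exactly $\EE S^w(W)$.
\end{proposition}

The measure $\kappa_4$ cannot vanish, for $Y$ would then be continuous by Kolmogorov's criterion. The next lemma, which is the core of the construction, shows that it can nevertheless be made invisible to pure diagrams.

\begin{lemma}\label{lem:cell}
For every $R\ge2$ there is an admissible $Y$ such that $\gamma_Y(\pi)=0$ whenever
\begin{itemize}
\item[(a)] $\pi$ is pure and has at most $R$ blocks, or
\item[(b)] $\|\pi\|\le8$ and $b(\pi)\ge1$.
\end{itemize}
\end{lemma}

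Part~(b) gives order four. For higher orders we concatenate $K$ independent copies of $Y$, with time scaled by $1/K$ and jump sizes by $1/\sqrt K$. The resulting admissible process is denoted by $Y^{(K)}$.

\begin{lemma}\label{lem:close}
Let $Y$ be as in Lemma~\ref{lem:cell} and $K^2\ge\sqrt m$. Then every invariant $P\in\cP_{4R}$ satisfies
\begin{align*}
\bigl|\EE P(\omega_{Y^{(K)}})-\EE P(W)\bigr|\le C\,\frac{\sqrt m}{K^2}\,\|P(W)\|_{L^2},
\end{align*}
where $C$ depends only on $R$ and $Y$.
\end{lemma}

\begin{discussion}
When $K$ is a large multiple of $m^{1/4}$, the error in Lemma~\ref{lem:close} is small compared with the fluctuations of $P$. It can then be removed exactly by changing the probabilities of the schedules, which costs no additional stage. Finding cubature formulae in the convex hull of random paths goes back to~\cite{HT}, and the use of hypercontractivity for this purpose to~\cite{HOL}.
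\end{discussion}

\section{Lower bounds for the number of stages}\label{sec:lower}

\subsection{Splitting schemes}
\begin{theorem}\label{th:lower}
(i) If $p\ge5$, then $\cC^S_p(m)\gtrsim m\log m$.

(ii) If $k\in\NN$ and $p\ge4k+2$, then $\cC^S_p(m)\gtrsim m^{\frac54-\frac1{16k+4}}$.
\end{theorem}

Together with Theorem~\ref{th:upper}, this shows that $\cC_p^S(m)\lesssim m$ if and only if $p\le4$. It also shows that $5/4$ is the smallest $\theta$ such that $\cC^S_p(m)\lesssim m^\theta$ for every~$p$.

\subsection{Runge--Kutta schemes}
The proof of Theorem~\ref{th:lower} uses the drift as a clock. A Runge--Kutta scheme has no such clock and need not follow any path. Still, linear cost is impossible at high order.

\begin{theorem}\label{th:rk}
If $p\ge12$, then $\cC^R_p(m)\gtrsim m^{19/18}$.
\end{theorem}

\begin{remark}
(i) Theorem~\ref{th:rk} remains true if evaluations of $\mu$ and $V_0$ are free. It also covers splitting schemes with negative drift durations, since their flows can be replaced by Runge--Kutta steps as in the proof of Proposition~\ref{prop:order}(iv).

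(ii) We do not determine the exact growth of $\cC_p^S(m)$ for fixed $p\ge5$. In class~(R), the highest order attainable at linear cost is only located between four and eleven.
\end{remark}

\section{Control variates with $m$ coefficients}\label{sec:cv}

Let $f\in C_b^\infty$, $u(t,x)=\EE f(X_T^{t,x})$ and $a_i=V_iu$, where vector fields act as differential operators in $x$. Let $\tilde a_1,\ldots,\tilde a_m\in C_b^\infty(\RR^{1+d})$ be approximations of the $a_i$. Following~\cite{Newton} and~\cite[Chapter~2]{MT}, we adjoin to~\eqref{sde} the time and the control variate $Z_t=\sum_i\int_0^t\tilde a_i(s,X_s)\,dW^i_s$. In the variables $(t,x,z)$ the extended system has the fields
\[
\tilde V_0=\Bigl(1,\,V_0,\,-\frac12\sum_{i=1}^mV_i\tilde a_i\Bigr),\qquad
\tilde V_i=(0,\,V_i,\,\tilde a_i),\quad i=1,\ldots,m.
\]

\begin{corollary}\label{cor:cv}
Apply the scheme of order $p$ from Theorem~\ref{th:upper} to the extended system. Then
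\begin{align*}
\EE[f(X_{\Delta,T})-Z_{\Delta,T}]&=\EE f(X_T)+O(\Delta^p),\\
\Var[f(X_{\Delta,T})-Z_{\Delta,T}]&=\sum_{i=1}^m\int_0^T\EE(\tilde a_i-a_i)^2(t,X_t)\,dt+O(\Delta^p).
\end{align*}
In particular, the variance is $O(\Delta^p)$ if $\tilde a_i=a_i$ on $[0,T]\times\RR^d$.
\end{corollary}

\begin{remark}
Only $m$ functions of $(t,x)$ have to be estimated, for any $p$. In contrast to~\cite{BHU}, they are also evaluated inside a step, and the mean of $Z_{\Delta,T}$ is $O(\Delta^p)$ rather than zero. The constants depend on derivatives of the $\tilde a_i$, and the stage count refers to the extended fields.
\end{remark}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:order}}
(i) Both terms in~\eqref{local} have Taylor expansions in $\sqrt\Delta$ with remainders uniform in $x$. Hence the moments of the one-step increments up to order $2p+1$ agree up to $O(\Delta^{p+1})$, uniformly in $x$. The increments of the chain are $O(\sqrt\Delta)$ with conditional mean $O(\Delta)$, so its moments are bounded uniformly in $J$. These are the hypotheses of Milstein's theorem on weak convergence~\cite[Section~2.2]{MT}, whose conclusion is~(i).

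(ii) For the test system, $X^{0,1}_\Delta$ has the law of $\sum_w\Delta^{\|w\|/2}S^w(W)e_w$. Let $f$ be a monomial of degree $n\le2p+1$. Multiply $f$ and the fields by a smooth cut-off equal to one near $x=1$. For small $\Delta$ this does not affect the scheme. It changes the expectation for the diffusion by less than any power of $\Delta$. So~\eqref{local} gives $\Delta^{n/2}(\EE f(c)-\EE f(S(W)))=O(\Delta^{p+1})$, and the difference vanishes.

(iii) Necessity follows from~(ii). Conversely, both terms in~\eqref{local} have the form
\[
\sum_{\|w\|\le2p+1}\Delta^{\|w\|/2}\,\EE S^w\;V_{w_1}\cdots V_{w_k}f(x)+O(\Delta^{p+1}),
\]
with $S^w$ evaluated at $\xi$ and at $W$, respectively (see~\cite{LV}).

(iv) By~(ii), $\EE c_i^2=1$ and $\EE c_i^4=3$ for $i\ge1$. Hence $\PP(c_i\ne0)\ge1/3$, and $c_i\ne0$ requires a stage with $V_i$. For the second inequality, replace every flow by one step of a fixed explicit deterministic Runge--Kutta method of order $2p+1$. This changes $\Phi_\Delta$ by $O(\Delta^{p+1})$ and multiplies the number of stages by a constant depending only on~$p$.

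\subsection{Proof of Proposition~\ref{prop:diagram}}
Almost surely, different copies of $Y$ have no common jump time. Therefore
\[
S^w(\omega_Y)=\int\chi(t)\,dY^{w_1}_{t_1}\cdots dY^{w_k}_{t_k},\qquad dY^0_t=dt.
\]
Independence and~\eqref{momcum} give the formula. The measures $|\kappa_k|$ have atomless one-dimensional marginals, so ties between variables from different blocks are $\kappa_\pi$-null. Since $\kappa_2$ lives on the diagonal, we obtain the following rule.
\begin{itemize}
\item[(P)] If $\pi$ has a two-element block whose elements are not adjacent, then $\gamma_Y(\pi)=0$. An adjacent pair can be replaced by a singleton and a factor $1/2$.
\end{itemize}
A diagram consisting of $q$ singletons has the value $1/q!$. Comparison with~\eqref{fawcett} proves the last assertion.

\subsection{Proof of Lemma~\ref{lem:cell}}
A \emph{step measure} is a symmetric signed measure on $(0,1]^k$ whose density is constant on the boxes of a uniform grid. A \emph{regular zero} of a map into a vector space is a zero at which the derivative is surjective. We first solve the required equations at a regular zero among step measures, and then perturb the solution.

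\emph{Step 1: networks.}
A \emph{cut} of $\{1,\ldots,k\}$ is a partition into consecutive nonempty intervals $I_1,\ldots,I_q$. Summing over all cuts, we define $\lambda$ by the first of the formulas
\begin{align}\label{logexp}
\lambda(t)=\sum\frac{(-1)^{q-1}}q\prod_{l=1}^q\chi(t_{I_l}),\qquad
\chi(t)=\sum\frac1{q!}\prod_{l=1}^q\lambda(t_{I_l}).
\end{align}
The second one is the formal identity $\exp\log=\mathrm{id}$. A \emph{network} $\Gamma$ of size $r$ consists of a pure diagram $\pi$ with $r$ blocks and a cut of $\{1,\ldots,4r\}$. It is \emph{connected} if no nonempty proper subset is both a union of blocks and a union of intervals of the cut. For a finite symmetric signed measure $\kappa$ on $(0,1]^4$ put
\[
\cN_\Gamma(\kappa)=\int\prod_{l=1}^q\lambda(t_{I_l})\,d\bigotimes_{B\in\pi}\kappa .
\]
Let $\cN=(\cN_1,\ldots,\cN_R)$, where $\cN_r$ lists the $\cN_\Gamma$ for all connected networks of size $r$. Every $\cN_\Gamma$ factorises over the connected components of $\Gamma$. By~\eqref{logexp}, the equation $\cN(\kappa_4)=0$ therefore implies~(a). The integrands are bounded and depend only on the order relations among the variables.

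\emph{Step 2: the values of $\cN$ form a vector space.}
Let $\cU$ be the set of values of $\cN$ on step measures. By a \emph{datum} we mean a pair $(\phi,\ell)$, where $\phi$ is a symmetric $4$-linear form on a finite-dimensional real space $E$, and $\ell=\ell_1+\ldots+\ell_{4R}$ is a Lie polynomial over $E$, with $\ell_k\in E^{\otimes k}$. Define $\cN_\Gamma(\phi,\ell)$ by contracting $\ell_{|I_1|}\otimes\cdots\otimes\ell_{|I_q|}$ with one copy of $\phi$ for each block of $\pi$.

The values of $\cN$ on data also form the set $\cU$. Indeed, for $v_1,\ldots,v_n\in E$ the $k$-th levels of $e^{v_1}\cdots e^{v_n}$ and of its logarithm are
\[
\sum_{a\in\{1,\ldots,n\}^k}\chi(a)\,v_{a_1}\otimes\cdots\otimes v_{a_k},\qquad
\sum_{a\in\{1,\ldots,n\}^k}\lambda(a)\,v_{a_1}\otimes\cdots\otimes v_{a_k}.
\]
The means of $\chi$ and $\lambda$ over the grid box with index $a$ are $\chi(a)$ and $\lambda(a)$. So the datum $(\phi,\log(e^{v_1}\cdots e^{v_n}))$ has the same value as the step measure with box masses $\phi(v_{a_1},\ldots,v_{a_4})$. Every step measure arises in this way from the standard basis of $\RR^n$. Conversely, by Chow's theorem every Lie polynomial agrees up to level $4R$ with some $\log(e^{v_1}\cdots e^{v_n})$, see~\cite[Chapter~7]{FV}.

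The direct sum of two data is $(\phi\oplus\phi',\ell+\ell')$ on $E\oplus E'$. In a connected network all tensors must come from the same summand, so $\cN$ is additive under direct sums, as usual for connected tensor invariants.

Let $u=(u_1,\ldots,u_R)$ be the value of $(\phi,\ell)$. For real $z$, the datum $(z\phi,\ell)$ has the value $(z^ru_r)_r$. For complex $z$, take the direct sum of $(z\phi,\ell)$ and $(\bar z\phi,\ell)$ on two copies of the complexification of $E$. Its form and its Lie polynomial are real with respect to the conjugation $(x,y)\mapsto(\bar y,\bar x)$. They thus define a datum on the fixed space of this conjugation. Contractions are unchanged by complexification, so its value is $((z^r+\bar z^r)u_r)_r$.

By Newton's identities, any real numbers $\beta_1,\ldots,\beta_R$ are the first $R$ power sums of the roots of a real monic polynomial of degree $R$. Hence $(\beta_ru_r)_r\in\cU$. It follows that $\cU$ is a vector space which contains the homogeneous components of its elements.

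Moreover, $\cN(\kappa)\in\cU$ for \emph{every} finite symmetric signed measure $\kappa$. Indeed, replacing $\kappa$ by the step measure with the same masses on the grid of mesh $1/n$ replaces each $t_j$ in the integrand by $\lceil nt_j\rceil$. For fixed $t$ and large $n$ this preserves all order relations. Dominated convergence applies, and $\cU$ is closed.

\emph{Step 3: a regular zero.}
Choose data $(\phi^a,\ell^a)$ whose values $u^a$ form a basis of $\cU$. For real parameters $s=(s_{a,b})$, $1\le b\le R$, the direct sum of the data $(s_{a,b}\phi^a,\ell^a)$ has the value $(\sum_{a,b}s_{a,b}^ru^a_r)_r$. At the point $s^*_{a,b}=b$, its partial derivatives $(rb^{r-1}u_r^a)_r$ span $\cU$, because Vandermonde matrices are invertible. Add a fixed datum that cancels the value at $s^*$. The Lie polynomial does not depend on $s$. Thus Step~2 gives an affine family of step measures $\nu^s$ such that $s^*$ is a regular zero of $s\mapsto\cN(\nu^s)\in\cU$.

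We now include~(b). A diagram in~(b) with two large blocks is pure. Otherwise it has one large block, of size $k\in\{4,6,8\}$, and at most two other blocks. Integrate out the latter and use the symmetry of $\kappa_k$. This gives
\[
\gamma_Y(\pi)=\int F(t_{(1)},\ldots,t_{(k)})\,\kappa_k(dt),
\]
where $F$ is a polynomial of degree at most two in the order statistics. Let $\Lambda(\kappa_4,\kappa_6,\kappa_8)\in\RR^D$ list these integrals for all monomials $F$ of degree at most two, except for $k=4$, $F=1$, which is covered by~(a). It suffices to find an admissible $Y$ with
\[
\Psi(\kappa_4,\kappa_6,\kappa_8):=\bigl(\cN(\kappa_4),\Lambda(\kappa_4,\kappa_6,\kappa_8)\bigr)=0\quad\text{in }\cU\times\RR^D.
\]

Monomials in the order statistics are linearly independent on $(1/2,1]^k$. So there are step measures $\rho_k^\vartheta$ supported there and linear in $\vartheta\in\RR^D$, with $\Lambda(\rho_4^\vartheta,\rho_6^\vartheta,\rho_8^\vartheta)=\vartheta$. For rational $\delta\in(0,1/2)$, let $\nu^{s,\delta}$ be the image of $\nu^s$ under $t\mapsto\delta t$, and consider
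\[
(s,\vartheta)\mapsto\Psi(\nu^{s,\delta}+\rho_4^\vartheta,\rho_6^\vartheta,\rho_8^\vartheta).
\]
The first component does not depend on $\delta$ and equals $\cN(\nu^s)$ for $\vartheta=0$. The second is affine and tends to $\vartheta$ as $\delta\to0$, since the constant monomial was omitted for $k=4$. The limiting map has the regular zero $(s^*,0)$. Hence the map has a regular zero for small $\delta$.

Consequently, for some $n$, the map $\Psi$ has a regular zero $\kappa^*$ on the space of triples of step measures with mesh $1/n$. By homogeneity, every nonzero multiple of $\kappa^*$ is a regular zero as well. With $n$ fixed, we may thus take $\kappa^*$ as small as we wish.

\emph{Step 4: realisation by a jump process.}
For every sufficiently small triple $\kappa'=(\kappa_4',\kappa_6',\kappa_8')$ with mesh $1/n$, there is a symmetric random vector $\zeta\in\RR^n$ with all moments finite, covariance $I/n$, and cumulants of orders $4,6,8$ equal to the box masses of $\kappa'$. To see this, multiply the Gaussian density by $1+h$, with $h$ even, bounded and supported in the unit ball. The linear map from $h$ to the changes of the even moments of orders $0,\ldots,8$ is surjective, and small changes need only $|h|\le1$.

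Divide each of the $n$ intervals into $L$ equal parts, indexed by $j=(a,l)$. Let the $U_j$ be uniform on these parts and the $\eta_j$ be centred Gaussian with variance $1/(nL)$, all independent of each other and of $\zeta$. Put
\[
y_{a,l}=\frac{\zeta_a}L+\eta_{a,l}-\frac1L\sum_{l'=1}^L\eta_{a,l'}.
\]
The vector $y$ is symmetric with covariance $I/(nL)$, so the process $Y$ in~(Y1) is admissible. For $k=4,6,8$, the cumulant $\cum(y_{j_1},\ldots,y_{j_k})$ is the $\kappa'_k$-mass of the corresponding small box, which is $O(L^{-k})$. For $k\le8$ we have
\[
\EE(dY)^{\otimes k}=\sum_\pi\sum_{j_1,\ldots,j_k}\prod_{B\in\pi}\cum(y_{j_b}:b\in B)\;\operatorname{Law}(U_{j_1},\ldots,U_{j_k}).
\]
Indices in a two-element block must coincide. If there is no other coincidence, the term equals the restriction of $\bigotimes_{B\in\pi}\kappa'_{|B|}$ to its box, where $\kappa_2'=\kappa_2$. The remaining terms have total variation $O(1/L)$, and so has this product measure on the remaining boxes. Inverting~\eqref{momcum}, we get $\|\kappa_k-\kappa_k'\|_{TV}=O(1/L)$, uniformly for $\kappa'$ near $\kappa^*$.

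The map $\kappa'\mapsto\Psi(\kappa_4,\kappa_6,\kappa_8)$ is polynomial and, by Step~2, takes values in $\cU\times\RR^D$. As $L\to\infty$, it converges to $\Psi$ uniformly near the regular zero $\kappa^*$. Composing with a local right inverse of $\Psi$ and applying Brouwer's theorem, we see that it has a zero for large $L$. The corresponding $Y$ has the required properties.

\subsection{Proof of Lemma~\ref{lem:close}}
We begin with three facts about $\cP_n$.

First, if $P(W)=0$ almost surely, then $P$ vanishes at every schedule. Split $P=P_0+\ldots+P_k$ according to the number of nonzero letters. For piecewise linear $h$ and real $s$, the Cameron--Martin theorem gives $P(W+sh)=0$ almost surely. The coefficient of $s^k$ is $P_k(h)$, which thus vanishes. The signatures of $W$ and of any schedule are limits of signatures of paths $(t,h_t)$, so $P_k$ vanishes at both. Now use induction on $k$. From here on we identify elements of $\cP_n$ that agree at $W$.

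Secondly, for $I\subset\{1,\ldots,m\}$, the conditional expectation $P_I$ of $P\in\cP_n$ given $(W^i)_{i\in I}$ belongs to $\cP_n$. Indeed, conditioning the linear It\^o equation of the signature removes the stochastic integrals with $i\notin I$ and leaves the drift terms $\frac12e_i^2$. Hence $S^w_I=0$ unless the letters of $w$ outside $I\cup\{0\}$ split into adjacent equal pairs. In that case each such pair is replaced by the letter $0$ and a factor $1/2$. By rule~(P), for any admissible $Y$,
\begin{align}\label{cond}
\EE S^w_I(\omega_Y)=\sum\bigl\{\gamma_Y(\pi):\pi\text{ fits }w,\text{ all large blocks carry letters in }I\bigr\}.
\end{align}

Thirdly, let $\mathcal H_{n,r}$ be the space of all $F\in\cP_n$ in the letters $0,\ldots,r$ such that $F_I=0$ for every proper subset $I$ of $\{1,\ldots,r\}$. It does not depend on $m$. The Hoeffding decomposition~\cite{Hoef} of an invariant $P\in\cP_n$ reads
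\begin{align}\label{hoeff}
P=\EE P(W)+\sum_{r=1}^{n\wedge m}\sum_{|I|=r}F_r^{I},\qquad
\Var P(W)=\sum_r\binom mr\|F_r(W)\|_{L^2}^2,
\end{align}
where $F_r\in\mathcal H_{n,r}$ and $F_r^I$ is $F_r$ applied to the coordinates in $I$. There are no terms with $r>n$, since a word of degree at most $n$ involves at most $n$ coordinates. By the first fact, the decomposition also holds at schedules. It shows in particular that the dimension of the invariant part of $\cP_n$ is bounded in~$m$.

Now let $n=4R$ and $\|\pi\|\le n$. Cumulants add over the $K$ independent pieces of $Y^{(K)}$, so all variables of a block lie in the same piece. Therefore
\[
\gamma_{Y^{(K)}}(\pi)=K^{-\|\pi\|/2}\sum_q\binom Kq\sum\gamma_Y(\pi_1)\cdots\gamma_Y(\pi_q).
\]
The inner sum is over the cuts into $q$ intervals that are unions of blocks, and $\pi_1,\ldots,\pi_q$ are the induced diagrams. By Lemma~\ref{lem:cell}(a), a product vanishes if some $\pi_l$ is pure. Otherwise $\|\pi_l\|\ge4b(\pi_l)+2$ for each $l$, whence $q-\|\pi\|/2\le-2b(\pi)$. Thus
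\begin{align}\label{gain}
|\gamma_{Y^{(K)}}(\pi)|\lesssim K^{-2b(\pi)}.
\end{align}

For $F\in\mathcal H_{n,r}$ we have $F=\sum_{I\subset\{1,\ldots,r\}}(-1)^{r-|I|}F_I$. By~\eqref{cond} and inclusion--exclusion, only diagrams in which each of the letters $1,\ldots,r$ carries a large block contribute to $\EE F(\omega_{Y^{(K)}})$. Applying~\eqref{gain} to a basis of $\mathcal H_{n,r}$, we get
\[
|\EE F(\omega_{Y^{(K)}})|\lesssim K^{-2r}\|F(W)\|_{L^2}.
\]
By~\eqref{hoeff}, the difference to be estimated is at most a constant times
\[
\sum_{r=1}^{n\wedge m}\binom mrK^{-2r}\|F_r(W)\|_{L^2}\le\sum_{r=1}^n\Bigl(\frac{\sqrt m}{K^2}\Bigr)^r\|P(W)\|_{L^2},
\]
and the lemma follows.

\subsection{Proof of Theorem~\ref{th:upper}}
Put $n=2p+1$. Let $P_1,\ldots,P_D$ be an orthonormal basis of the invariant elements of $\cP_n$ with $\EE P(W)=0$. By~\eqref{hoeff}, $D$ is bounded in $m$. We show that the origin lies in the convex hull of the vectors $(P_1(\omega),\ldots,P_D(\omega))$, where $\omega$ ranges over the schedules with the permitted number of stages.

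For $p\le4$ take $Y$ from Lemma~\ref{lem:cell}. Diagrams have even degree, so part~(b) and Proposition~\ref{prop:diagram} give $\EE P(\omega_Y)=\EE P(W)$ on $\cP_9$. The schedule $\omega_Y$ has $2Qm+1$ stages, and the mean of a random vector lies in the convex hull of its values.

For general $p$ take $R=n$ and $K=\lceil\delta^{-1/2}m^{1/4}\rceil$ with $\delta\in(0,1]$. The schedule $\omega'=\omega_{Y^{(K)}}$ has $2QKm+1$ stages. Let $P$ be a unit vector in the span of the $P_j$. Since $P(W)$ belongs to the sum of the Wiener chaoses of order at most $n$, its $L^8$-norm is bounded by a constant depending only on $n$, see~\cite[Chapter~5]{Janson}. Lemma~\ref{lem:close}, applied to $P$, $P^2$ and $P^4$, yields
\[
|\EE P(\omega')|\le C\delta,\qquad\EE P(\omega')^2\ge1-C\delta,\qquad\EE P(\omega')^4\le C,
\]
with $C$ depending only on $p$. By H\"older's inequality, for $\delta$ small in terms of $p$,
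\[
\EE|P(\omega')|\ge\frac{(\EE P(\omega')^2)^{3/2}}{(\EE P(\omega')^4)^{1/2}}>|\EE P(\omega')|.
\]
Thus every such $P$ takes both signs on the values of $\omega'$. The claim follows from the separation theorem.

By Carath\'eodory's theorem there is a random schedule $\omega$ with at most $D+1$ values, each with the permitted number of stages, such that $\EE P(\omega)=\EE P(W)$ for all invariant $P\in\cP_n$. For arbitrary $P\in\cP_n$ let $\bar P$ be its average over signed permutations. Then
\[
\EE P(g\omega)=\EE\bar P(\omega)=\EE\bar P(W)=\EE P(W).
\]
This is~\eqref{match}. The Runge--Kutta version is obtained as in the proof of Proposition~\ref{prop:order}(iv).

\subsection{Proof of Theorem~\ref{th:lower}}
By Proposition~\ref{prop:order}(iv) we may assume that $m$ is large. For a schedule $\omega$, let $\omega^i_t$ be the total duration of the stages with index $i$ performed while the accumulated drift time is at most $t$. Put
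\[
Z_q(t)=\frac1m\sum_{i=1}^m(\omega_t^i)^q,\qquad Z_q(s,t)=\frac1m\sum_{i=1}^m(\omega^i_t-\omega^i_s)^q.
\]
If $x\in\RR^m$ has at most $\nu$ nonzero entries, the Cauchy--Schwarz inequality gives
\begin{align}\label{sparse}
\Bigl(\frac1m\sum_ix_i^2\Bigr)^2\le\frac\nu m\cdot\frac1m\sum_ix_i^4.
\end{align}

(i) By the shuffle identity,
\[
P=\int_0^1\bigl[(Z_2(t)-t)^2+(Z_4(t)-3t^2)^2\bigr]\,dt
\]
belongs to $\cP_{10}$. Hence $\EE P(\xi)=\EE P(W)=\frac1m\int_0^1(2t^2+96t^4)\,dt\le20/m$. With probability at least $1/2$ we have $P(\xi)\le40/m$. Fix such a schedule.

Let $\tau_j=32^{-j}$, $j\ge1$. Whenever $\tau_j^5>40/m$, there is $t_j\in[\tau_j,2\tau_j]$ with $|Z_2(t_j)-t_j|\le t_j/2$ and $Z_4(t_j)\le4t_j^2$. Otherwise the integrand would be at least $\tau_j^4$ on this interval. Since $t_{j+1}\le t_j/16$, the vector $\omega_{t_j}-\omega_{t_{j+1}}$ has normalised $\ell^2$-norm at least $\sqrt{t_j}/3$ and normalised $\ell^4$-norm at most $2\sqrt{t_j}$. By~\eqref{sparse}, at least $m/6^4$ stages occur in $(t_{j+1},t_j]$. There are $\gtrsim\log m$ such intervals.

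(ii) The functional
\[
P=\iint_{0<s<t<1}\bigl[(Z_2(s,t)-(t-s))^{2k}+(Z_4(s,t)-3(t-s)^2)^{2k}\bigr]\,ds\,dt
\]
belongs to $\cP_{8k+4}$. At $W$, the two differences are averages of $m$ independent centred variables with uniformly bounded moments. So $\EE P(\xi)=\EE P(W)\lesssim m^{-k}$.

Consider a schedule with $N$ stages, and let $0<v\le v_0:=\min\{1/2,m/(68N)\}$. The number $\nu(s)$ of stages with nonzero index in $(s,s+v]$ satisfies $\int\nu(s)\,ds\le Nv$. Hence $\nu(s)\le m/17$ on a subset of $[0,1-v]$ of measure at least $1/4$. For such $s$, inequality~\eqref{sparse} shows that $Z_2(s,s+v)\le v/2$ or $Z_4(s,s+v)\ge4v^2$. In both cases the integrand is at least $v^{4k}$. Therefore $P\gtrsim v_0^{4k+1}$.

With probability at least $1/2$ we thus have $v_0\lesssim m^{-k/(4k+1)}$. For large $m$ this means $N\gtrsim m^{1+k/(4k+1)}$, which is the asserted exponent.

\subsection{Proof of Theorem~\ref{th:rk}}
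Again $m$ may be assumed large. We write $\epsilon=m^{-1/2}$, $\langle\cdot\rangle$ for the average over $i=1,\ldots,m$, $\|\cdot\|$ for the Euclidean norm of matrices and tensors, and $s_1\ge s_2\ge\ldots$ for singular values. With $j,l$ ranging over $1,\ldots,m$, define
\[
a=\frac{(c_j)}{\sqrt m},\quad H=\frac{(c_{jl})}m,\quad H'=\frac{(c_{0jl})}m,\quad M_i=\frac{(c_{jil})}m,\quad G=\langle c_iM_i\rangle.
\]

\emph{Step 1: stages bound ranks.}
Let $N_i$ be the number of stages that evaluate $V_i$. For $j,l\ne i$, expanding the recursion in~(R) for the test system gives
\[
c_{jil}=\sum_{k:\,F_k=V_i^\Delta}\Bigl(\sum_{k'<k:\,F_{k'}=V_j^\Delta}\alpha_{kk'}\Bigr)\Bigl(\sum_{k''>k:\,F_{k''}=V_l^\Delta}\beta_{k''}\alpha_{k''k}\Bigr).
\]
Hence $\rank M_i\le N_i+2$. It suffices to show that $\langle\rank M_i\rangle\gtrsim m^{1/18}$ with probability at least $1/2$.

\emph{Step 2: approximate identities.}
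Put $\mathcal E=H^3-(HH'-H'H)$. Let $\mathcal K$ be the tensor $\langle M_i^{\otimes4}\rangle$ minus the three tensors obtained from $\langle M_i^{\otimes2}\rangle^{\otimes2}$ by pairing the four factors in all ways. We claim that, with probability at least $1/2$,
\begin{align}\label{approx}
\begin{gathered}
H+H^\top=aa^\top,\qquad\|H\|\lesssim1,\\
\bigl||a|^2-1\bigr|+|\tr H^2|+|\tr H^3|+\|\mathcal E\|+\|G-H^2\|+\|\mathcal K\|\lesssim\epsilon.
\end{gathered}
\end{align}
The squares of all these quantities, and of $\|H+H^\top-aa^\top\|$, are polynomials in $(c_w)$ of degree at most $24$. By Proposition~\ref{prop:order}(ii) and Markov's inequality, it suffices to prove the relations in $L^2$ for $c_w=S^w(W)$. The first line and the bound for $|a|^2-1$ are then immediate.

Condition on a fixed number of coordinates of $W$, and let $u,v$ be words in these letters and $0$. For the other letters $i$, the variable $c_{uiv}$ is the Wiener integral of $S^u_{[0,t]}S^v_{[t,1]}$ with respect to $W^i$, where the subscript indicates the time interval. These variables are conditionally centred Gaussian and i.i.d.\ in $i$. Averages of their products therefore equal the conditional means up to $O(\epsilon)$ in every $L^q$, the exceptional $i$ contributing $O(1/m)$.

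In particular, every entry of $m^4\mathcal K$ is $O(\epsilon)$ by Wick's formula, and
\[
\langle c_{ui}c_{iv}\rangle=c_{u0v}+O(\epsilon),\quad
\langle c_ic_{jil}\rangle=c_{j0l}+O(\epsilon),\quad
\langle c_{ji}c_{0il}\rangle=c_{0j0l}+c_{j00l}+O(\epsilon).
\]
Up to $O(\epsilon)$, the $(j,l)$ entries of $mH^2$ and $mG$ are thus both $c_{j0l}$. Those of $mH^3$ and $m(HH'-H'H)$ are both $c_{j00l}$. The trace bounds follow because $c_{j0j}$ and $c_{j00j}$ are centred, by~\eqref{fawcett}, and independent over $j$. This proves the claim. We now fix an outcome satisfying~\eqref{approx} and put $n=\lfloor\epsilon^{-1/9}\rfloor$.

\emph{Step 3: the bound $s_n(G)\gtrsim n^{-2}$.}
We use a quantitative form of the classical trace argument for commutators. For $z\ge0$ let $Q_z=(I+zH)^{-1}$. Its operator norm is at most one, since $H+H^\top$ is positive semidefinite. The function $h(z)=\tr(HQ_z)$ satisfies $h(0)=|a|^2/2$ and $h'(0)=-\tr H^2$. As $Q_z$ commutes with~$H$,
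\[
\tfrac12h''(z)=\tr(H^3Q_z^3)=\tr(\mathcal EQ_z^3)=\tr H^3+\tr\bigl(\mathcal E(Q_z^3-I)\bigr).
\]
Since $\|Q_z^3-I\|\le3z\|H\|$, we obtain $|h(z)-1/2|\lesssim\epsilon(1+z)^3$.

The matrix $A=H-\frac12aa^\top$ is antisymmetric. With $\psi(x)=x^2/(1+x^2)$ we have
\[
\varphi(z):=\sum_k\psi(zs_k(A))=\tr\bigl(I-(I+zA)^{-1}\bigr).
\]
The two resolvents differ by a matrix of rank at most one and norm at most two, and $\tr(I-Q_z)=zh(z)$. So for large $m$ we have $|\varphi(z)-z/2|\le3$ whenever $z\le10(n+2)$. Note that
\[
4\psi(x)-\psi(2x)=\frac{12x^4}{(1+x^2)(1+4x^2)}\le\min\{3,\,12x^2\psi(x)\}.
\]
Take $z=5(n+2)$ and let $\nu$ be the number of $k$ with $zs_k(A)>1/4$. Then
\[
z-15\le4\varphi(z)-\varphi(2z)\le3\nu+\tfrac34\varphi(z),
\]
which gives $\nu\ge z/5$ for large $m$. Thus $s_{n+2}(A)\gtrsim1/n$. The matrix $A$ is normal and $H^2-A^2$ has rank at most two. Hence $s_n(G)\ge s_{n+2}(A)^2-\|G-H^2\|\gtrsim n^{-2}$.

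\emph{Step 4: a matrix version of~\eqref{sparse}.}
Compress $M_i$ to the $n$ leading left and right singular vectors of $G$, and call the resulting $n\times n$ matrix $M_i'$. Put
\[
\hat M_i=\begin{pmatrix}0&M_i'\\M_i'^\top&0\end{pmatrix},\qquad\hat G=\langle c_i\hat M_i\rangle,\qquad\eta=s_n(G)/5.
\]
All singular values of $\hat G$ are at least $5\eta$. We normalise by means of the quadratic matrix equation studied in~\cite{HRS}. Brouwer's theorem, applied on $\{0\preceq B\preceq I/\eta\}$, gives a positive definite $B$ with
\[
B=\bigl(\eta I+\langle\hat M_iB\hat M_i\rangle\bigr)^{-1}.
\]
The matrices $\tilde M_i=B^{1/2}\hat M_iB^{1/2}$ satisfy $\langle\tilde M_i^2\rangle=I-\eta B\preceq I$. By the Cauchy--Schwarz inequality, $B^{1/2}\hat GB^{1/2}$ has operator norm at most $|a|\le2$.

We claim that $\rho:=\tr(I-\eta B)\ge n/2$. Otherwise the eigenvectors of $\eta B$ with eigenvalue at least $1/2$ span a subspace of $\RR^{2n}$ of dimension greater than $n$. This subspace contains a unit vector $x$ together with $y=\hat Gx$. Then
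\[
|y|^2=y^\top\hat Gx\le2\,|B^{-1/2}y|\,|B^{-1/2}x|\le4\eta|y|,
\]
contradicting $|y|\ge5\eta$.

Next we expand $\langle\tr\tilde M_i^4\rangle$ according to the definition of $\mathcal K$. Two of the pairings give $\tr(\langle\tilde M_i^2\rangle^2)\le\rho$. The third gives
\[
\frac1{m^2}\sum_{i,j}\tr\bigl((\tilde M_i\tilde M_j)^2\bigr)\le\frac1{m^2}\sum_{i,j}\|\tilde M_i\tilde M_j\|^2=\tr(\langle\tilde M_i^2\rangle^2)\le\rho.
\]
The remainder is at most $4\|\mathcal K\|\,\|B\|^4\lesssim\epsilon n^2\eta^{-4}\lesssim\epsilon n^{10}\le n$. Since $\rho\le2n$, we get $\langle\tr\tilde M_i^4\rangle\lesssim n$. Finally, the Cauchy--Schwarz inequality for the eigenvalues yields
\[
\frac{n^2}4\le\langle\tr\tilde M_i^2\rangle^2\le\langle\rank\tilde M_i\rangle\,\langle\tr\tilde M_i^4\rangle\lesssim n\,\langle\rank M_i\rangle.
\]
As $n=\lfloor m^{1/18}\rfloor$, Step~1 completes the proof.

\subsection{Proof of Corollary~\ref{cor:cv}}
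By It\^o's formula,
\[
f(X_T)-Z_T=\EE f(X_T)+\sum_{i=1}^m\int_0^T(a_i-\tilde a_i)(t,X_t)\,dW_t^i.
\]
The extended fields belong to $C_b^\infty$. Apply Proposition~\ref{prop:order}(i) to the functions $f(x)-z$ and $(f(x)-z)^2$, and use It\^o's isometry. The choice $\tilde a_i=a_i$ is permitted, because $u$ has bounded derivatives of all orders on $[0,T]\times\RR^d$ and thus extends to a function in $C_b^\infty(\RR^{1+d})$.

\begin{thebibliography}{99}

\bibitem{AB}
A.~Alfonsi and V.~Bally.
A generic construction for high order approximation schemes of semigroups using random grids.
{\em Numer. Math.}, 148:743--793, 2021.

\bibitem{BHU}
D.~Belomestny, S.~H\"afner, and M.~Urusov.
Truncated control variates for weak approximation schemes.
{\em arXiv:1701.00273}, 2017.

\bibitem{BLDK}
A.~Busnot Laurent, K.~Debrabant, and A.~Kv{\ae}rn{\o}.
Derivation of optimal stochastic Runge--Kutta methods with exotic and decorated Butcher series for the weak integration of stochastic dynamics.
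{\em arXiv:2603.24255}, 2026.

\bibitem{COS}
A.~M. Childs, A.~Ostrander, and Y.~Su.
Faster quantum simulation by randomization.
{\em Quantum}, 3:182, 2019.

\bibitem{FHLL}
E.~Ferrucci, T.~Herschell, C.~Litterer, and T.~Lyons.
High-degree cubature on Wiener space through unshuffle expansions.
{\em arXiv:2411.13707}, 2024.

\bibitem{FRS}
J.~Foster, G.~dos Reis, and C.~Strange.
High order splitting methods for SDEs satisfying a commutativity condition.
{\em SIAM J. Numer. Anal.}, 62(1):500--532, 2024.

\bibitem{FV}
P.~K. Friz and N.~B. Victoir.
{\em Multidimensional stochastic processes as rough paths}.
Cambridge University Press, 2010.

\bibitem{HOL}
S.~Hayakawa, H.~Oberhauser, and T.~Lyons.
Hypercontractivity meets random convex hulls: analysis of randomized multivariate cubatures.
{\em Proc. R. Soc. A}, 479, 2023.

\bibitem{HT}
S.~Hayakawa and K.~Tanaka.
Monte Carlo construction of cubature on Wiener space.
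{\em Japan J. Indust. Appl. Math.}, 39:543--571, 2022.

\bibitem{HRS}
J.~W. Helton, R.~Rashid Far, and R.~Speicher.
Operator-valued semicircular elements: solving a quadratic matrix equation with positivity constraints.
{\em Int. Math. Res. Not.}, 2007.

\bibitem{Hoef}
W.~Hoeffding.
A class of statistics with asymptotically normal distribution.
{\em Ann. Math. Statist.}, 19(3):293--325, 1948.

\bibitem{Janson}
S.~Janson.
{\em Gaussian Hilbert spaces}.
Cambridge University Press, 1997.

\bibitem{KCF}
P.~Koepernik, T.~Coxon, and J.~Foster.
ARCANE: Scalable high-degree cubature formulae for simulating SDEs without Monte Carlo error.
{\em arXiv:2602.17151}, 2026.

\bibitem{Kus}
S.~Kusuoka.
Approximation of expectation of diffusion processes based on Lie algebra and Malliavin calculus.
{\em Adv. Math. Econ.}, 6:69--83, 2004.

\bibitem{LV}
T.~Lyons and N.~Victoir.
Cubature on Wiener space.
{\em Proc. R. Soc. Lond. A}, 460:169--198, 2004.

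\bibitem{MT}
G.~N. Milstein and M.~V. Tretyakov.
{\em Stochastic numerics for mathematical physics}.
Springer, 2004.

\bibitem{Newton}
N.~J. Newton.
Variance reduction for simulated diffusions.
{\em SIAM J. Appl. Math.}, 54(6):1780--1805, 1994.

\bibitem{NV}
S.~Ninomiya and N.~Victoir.
Weak approximation of stochastic differential equations and application to derivative pricing.
{\em Appl. Math. Finance}, 15(2):107--121, 2008.

\bibitem{OTV}
K.~Oshima, J.~Teichmann, and D.~Velu\v{s}\v{c}ek.
A new extrapolation method for weak approximation schemes with applications.
{\em Ann. Appl. Probab.}, 22(3):1008--1045, 2012.

\bibitem{Ro}
A.~R\"o{\ss}ler.
Second order Runge--Kutta methods for It\^o stochastic differential equations.
{\em SIAM J. Numer. Anal.}, 47(3):1713--1738, 2009.

\bibitem{Sheng}
Q.~Sheng.
Solving linear partial differential equations by exponential splitting.
{\em IMA J. Numer. Anal.}, 9(2):199--212, 1989.

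\bibitem{Shi}
Y.~Shinozaki.
Construction of a third-order K-scheme and its application to financial models.
{\em SIAM J. Financial Math.}, 8(1):901--932, 2017.

\bibitem{Suzuki}
M.~Suzuki.
General theory of fractal path integrals with applications to many-body theories and statistical physics.
{\em J. Math. Phys.}, 32(2):400--407, 1991.

\bibitem{TT}
D.~Talay and L.~Tubaro.
Expansion of the global error for numerical schemes solving stochastic differential equations.
{\em Stochastic Anal. Appl.}, 8(4):483--509, 1990.

\end{thebibliography}
\end{document}
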